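# A curse of dimensionality for probabilistic safety certification of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic model predictive safety certification (PMPSC) enforces per-step chance constraints for arbitrary learning inputs. We ask how much any filter with this property must change a learner that is already almost safe. We consider known, stabilizable linear systems with $n$ states, at most $n$ inputs and symmetric convex constraints, and learners whose violation probability and mean overshoot are at most $\epsilon$ at every step. The best worst-case modification, averaged over time, is $\epsilon^{\Theta(1/n)}$ up to factors polynomial in $n$. For even $n$, a lower bound of order $\epsilon^{4/n}$ holds at every fixed safety level, even for randomized filters that know all future inputs. A causal filter achieves the exponent $1/(3n+2)$. A filter with finite preview achieves $4/(n+12)$, which matches the lower bound's exponent asymptotically. PMPSC itself can cause a modification that does not vanish with $\epsilon$, already for a scalar system.

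## I. Introduction

A safety filter separates constraint satisfaction from learning. The learner proposes an input, and the filter applies either that input or a safe replacement. Under hard constraints this separation is free, because a least restrictive filter leaves every safe controller unchanged.

Wabersich, Hewing, Carron and Zeilinger [1] extended predictive filters to chance constraints, which bound the probability of a violation at each time step. Their PMPSC scheme meets these constraints for every learning signal. They note that filtering a potentially unsafe learner can cost performance. This leaves open what happens to a learner that meets the chance constraints by itself, and whether a better filter could leave it nearly unchanged.

We show that, in general, no filter can. Consider many lightly damped resonators driven with random phases. At any given time the phases are very unlikely to align. Every realization nevertheless has times at which they do, and a filter must be safe for that realization as a deterministic signal. Since the amplitudes can only be changed slowly, they must be kept low all the time.

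*Contributions:* We bound the time-averaged distance between requested and filtered trajectories for known, stabilizable linear systems with symmetric convex constraints, started at the origin.

1. We prove a lower bound for all filters. For example, there is a system with 100 states and a learner that is safe at the 98% level, whose input every filter certifying that level changes by at least 68% of its amplitude on average. A fixed small modification can be guaranteed only if the learner's violation probability is exponentially small in $n$.
2. For every system in the class, we construct filters with modification $\mathrm{poly}(n+m)\,\epsilon^{\Theta(1/n)}$, where $m$ is the number of inputs and $\epsilon$ bounds the learner's mean overshoot. The constants do not depend on the system matrices or the constraints.
3. We show that PMPSC admits no such bound, and that our causal filter can replace its optimization problem within the same probabilistic tube.

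## II. Related Work

Predictive safety certification was introduced for robust constraints in [2] and for chance constraints in [1]. For almost-sure constraints, Oh et al. [3] prove that a least restrictive filter causes no loss of optimal return.

The closest negative result is due to Heck et al. [4]. For constraints on the probability of ever reaching a bad state, they give a five-state Markov decision process in which no safe shield admits all safe policies. We share their underlying observation that a filter sees one path, whereas a chance constraint concerns all paths. Our results concern per-step constraints on linear systems. They allow the learner's risk to be arbitrarily far below the certified risk, and they bound the size of the modification from both sides. The regret bounds of Saligrama [5] arise from missing model information, whereas our model is known.

Unnecessary corrections by one-step predictive filters are studied in [6]. Recovering an unconstrained response with the help of a model copy is the aim of $L_2$ anti-windup [7]. Estimates of the distance to feasible trajectories, such as [8], use the maximal violation on a finite horizon and system-dependent constants. We use the mean violation and obtain constants that depend only on the dimensions.

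Several of our tools are classical. Random-phase multisines are standard identification signals [9]. Lemma V.1 is a relative of the comparison between peak and RMS gains in [10]. The causal filter uses randomly shifted nested grids, as in [11]. The filter with preview averages over Bohr sets [12] and is inspired by the multi-frequency Calderón–Zygmund decomposition of [13].

## III. Preliminaries and Problem Statement

### A. Notation

We write $s_+=\max\{s,0\}$ and $(\nu*y)(k)=\sum_h\nu(h)y(k-h)$. Time intervals consist of integers, and $\#S$ is the cardinality of $S$. For a nonnegative sequence $f$, let $\operatorname{av}f=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}f(k)$.

### B. Problem statement

We consider systems
$$x(k+1)=Ax(k)+Bu(k),\qquad x(0)=0,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. This is the nominal system of [1]. Process noise is added in Remark IV.4 and Corollary V.7. We write $y=(x,u)$ and $d=n+m$.

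**Assumption III.1 (System class).** The pair $(A,B)$ is known and stabilizable. The constraint sets $\mathcal X$ and $\mathcal U$ are compact, convex and symmetric about the origin, and have nonempty interior. ◁

Let $\|\cdot\|$ be the norm with unit ball $\mathcal Y=\mathcal X\times\mathcal U$, and let $\chi(y)=(\|y\|-1)_+$ be the *overshoot*.

A *learner* is a random input sequence $u_L$. Its *requested trajectory* $y_L=(x_L,u_L)$ is the response of (1) to $u_L$. A feedback policy is included by running it on the model state $x_L$, so that $y_L$ is its unfiltered closed loop. The learners in our negative results use no feedback.

**Definition III.2.** A *filter* maps $u_L$ and an independent random seed measurably to an input sequence $u$. It has *preview* $H\le\infty$ if $u(k)$ depends on $u_L$ only up to time $k+H$, and it is *causal* if $H=0$. It is *$p$-safe* if, for every deterministic $u_L$ and all $k$,
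$$\Pr(x(k)\in\mathcal X)\ge p,\qquad \Pr(u(k)\in\mathcal U)\ge p.\tag{2}$$ ◁

This is the guarantee that [1] establishes for PMPSC.

**Definition III.3.** For $\epsilon\in(0,1)$, a learner is *$\epsilon$-safe* if, for all $k$, we have $\Pr(y_L(k)\notin\mathcal Y)\le\epsilon$ and
$$\mathbb E\,\chi(y_L(k))\le\epsilon.\tag{3}$$ ◁

Condition (3) excludes rare requests of enormous size. It follows from the probability bound if $y_L$ stays in $2\mathcal Y$.

The *modification* of a learner by a filter is $J=\operatorname{av}\mathbb E\|y-y_L\|$. For fixed $p\in(0,1]$, our goal is to determine
$$D_n(\epsilon)=\sup_{\text{systems}}\ \inf_{\text{causal $p$-safe filters}}\ \sup_{\text{$\epsilon$-safe learners}}J,$$
where the systems satisfy Assumption III.1 and have $n$ states and $m\le n$ inputs. The same quantity for filters with unlimited preview is denoted by $D_n^{\rm pre}(\epsilon)$. Clearly $D_n^{\rm pre}\le D_n$.

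## IV. Lower Bound for Arbitrary Safety Filters

### A. A bank of resonators

Let $n=m=2r$ and identify $\mathbb R^n$ with $\mathbb C^r$. Define
$$|x|_1=\frac1r\sum_{i=1}^r|x_i|,\qquad c(x)=\frac1r\sum_{i=1}^r\operatorname{Re}x_i .$$
Let $\Lambda=\operatorname{diag}(\mathrm e^{\mathrm i\omega_1},\dots,\mathrm e^{\mathrm i\omega_r})$, where $\omega_1,\dots,\omega_r,2\pi$ are rationally independent.

By Kronecker's theorem, the nonnegative powers of $\Lambda$ are dense among the diagonal unitary matrices. By compactness, for each $\eta\in(0,1)$ there is thus an $N\ge1$ with
$$\max_{0\le j\le N}c(\Lambda^jx)\ge(1-\eta)|x|_1\quad\text{for all }x.\tag{4}$$
Put $\gamma=\eta/N$, let $1-\gamma\le\rho<1$, and consider the stable system
$$x(k+1)=\Lambda\bigl(\rho x(k)+\gamma u(k)\bigr).\tag{5}$$

The next lemma shows that a constraint on $c(x)$ acts on any filter like a constraint on the much larger quantity $|x|_1$.

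**Lemma IV.1.** Suppose that $c\le a$ on $\mathcal X$. For a $p$-safe filter with any preview and a deterministic $u_L$, put $f(k)=\mathbb E|x(k)-x_L(k)|_1$ and $g(k)=\mathbb E|u(k)-u_L(k)|_1$. Then, for all $k$,
$$f(k)+\gamma\sum_{s=k}^{k+N-1}g(s)\ \ge\ p\Bigl[(1-2\eta)|x_L(k)|_1-\gamma\sum_{s=k}^{k+N-1}|u_L(s)|_1-a\Bigr].\tag{6}$$ ◁

*Proof.* For $0\le j\le N$, every solution of (5) satisfies
$$|x(k+j)-\rho^j\Lambda^jx(k)|_1\le\gamma\sum_{s=k}^{k+N-1}|u(s)|_1.\tag{7}$$
Choose $j$ attaining the maximum in (4) for $x_L(k)$. Since $\rho^j\ge1-\gamma N=1-\eta$, inequality (7) shows that $c(x_L(k+j))-a$ is at least the bracket in (6).

The time $k+j$ is deterministic, so $c(x(k+j))\le a$ with probability at least $p$. As $|c(\cdot)|\le|\cdot|_1$, the value $f(k+j)$ is at least the right side of (6). Applying (7) to $x-x_L$ shows that it is at most the left side. ∎

### B. A learner with random phases

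For $a\in(0,1)$, define the polytopes
$$\mathcal U=\{u:\ |\operatorname{Re}u_i|\le1,\ |\operatorname{Im}u_i|\le1\ \ \forall i\},\qquad \mathcal X=\{x\in\mathcal U:\ |c(x)|\le a\}.$$
The learner draws independent phases $\phi_i$ uniformly from $[-\pi,\pi]$ and proposes $u_{L,i}(k)=\mathrm e^{\mathrm i(\phi_i+\omega_ik)}$.

**Theorem IV.2.** Let $\rho=1-\gamma$. For all $k$, this learner satisfies $|u_L(k)|_1=1$, $u_L(k)\in\mathcal U$, $\|y_L(k)\|\le1/a$ and
$$\Pr(x_L(k)\notin\mathcal X)\le\min\bigl\{2\mathrm e^{-na^2/2},\ (9(1-a))^{n/4}\bigr\}.\tag{8}$$
Every $p$-safe filter, with any preview, satisfies
$$\operatorname{av}\mathbb E|u-u_L|_1\ge p\,(1-a-4\eta).\tag{9}$$ ◁

*Proof.* Induction gives $x_L(k)=(1-\rho^k)u_L(k)$, which proves the deterministic claims. A violation requires $|c(u_L(k))|>a$, and $c(u_L(k))$ is distributed as $S=\frac1r\sum_i\cos\phi_i$.

Comparing power series gives $\mathbb E\,\mathrm e^{t\cos\phi_i}\le\mathrm e^{t^2/4}$. Chernoff's bound then yields $\Pr(|S|>a)\le2\mathrm e^{-ra^2}$.

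Next, $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, so $S>a$ implies $\sum_i\phi_i^2<\pi^2r(1-a)/2$. The Euclidean unit ball of $\mathbb R^r$ has volume at most $(2\pi\mathrm e/r)^{r/2}$. Since $S$ is symmetric,
$$\Pr(|S|>a)\le2\bigl(\pi\mathrm e(1-a)/4\bigr)^{r/2}\le(9(1-a))^{r/2}.$$
This proves (8).

Now average $f$, $g$ and (6) over the phases, and then over time. As $|x_L(k)|_1\to1$,
$$\operatorname{av}f+\eta\operatorname{av}g\ge p(1-a-3\eta).$$
Moreover, $f(0)=0$ and $f(k+1)\le(1-\gamma)f(k)+\gamma g(k)$, so $\operatorname{av}f\le\operatorname{av}g$. Dividing by $1+\eta$ gives (9). ∎

### C. Discussion

For $n=100$ and $a=0.304$, the bound (8) is below $0.02$. For $p=0.98$ and small $\eta$, the bound (9) exceeds $0.68$. These are the figures quoted in the introduction.

For $p=1$, inequality (9) is exact up to $4\eta$. Projecting each input coordinate onto the disc of radius $a$ is a $1$-safe filter, and it changes this learner by $1-a$.

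The result is a worst-case statement that uses very light damping. It measures how faithfully a given learner is followed, and does not bound the reward of a learner that adapts to the filter.

**Remark IV.3 (Gaussian exploration).** The effect also occurs for white noise. Take $\rho=\sqrt{1-\gamma^2}$, and let all real coordinates of $u_L$ be independent standard Gaussians. Then $c(x_L(k))$ is a centered Gaussian of variance at most $2/n$. With $a=2\sqrt{\ln(4/\epsilon)/n}$ and sufficiently large boxes, the violation probability is at most $\epsilon$. We have $\mathbb E|x_L(k)|_1\to\sqrt{\pi/2}$, and (6) gives
$$\operatorname{av}f+\eta\operatorname{av}g\ge p\bigl((1-3\eta)\sqrt{\pi/2}-a\bigr).$$
For $n\gg\ln(1/\epsilon)$, the modification is therefore comparable to the entire requested state. ◁

**Remark IV.4 (Process noise).** Add the same i.i.d. $\mathcal N(0,\sigma^2I)$ noise to the dynamics of $x$ and $x_L$, and enlarge $\mathcal X$ by the factor $1+\eta$. The dynamics of $x-x_L$ are unchanged, and $j$ in Lemma IV.1 can be chosen from the noise-free part of $x_L$. By stability, the noise response tends to zero in mean as $\sigma\to0$, uniformly in $k$. Hence (8) and (9), the latter with $(1+\eta)a$ in place of $a$, hold up to errors that vanish with $\sigma$. ◁

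## V. Safety Filter Design

We now show that no system satisfying Assumption III.1 is much worse than (5). All filters in this section are deterministic and $1$-safe, and their performance bounds use only (3). Set
$$\kappa=6d^3,\qquad M=\kappa\sqrt d,\qquad Q=\kappa M=36\,d^{13/2}.$$

### A. Coordinates with at most $n$ time scales

By John's theorem, there is a Euclidean norm on $\mathbb R^d$ with $\|y\|\le|y|\le\sqrt d\,\|y\|$. We also use $|\cdot|$ for the standard norm on $\mathbb R^m$, for the complexified norms, and for induced operator norms. The following lemma is proved in Appendix A.

**Lemma V.1.** There are a linear map $\Gamma:\mathbb R^d\to\mathbb R^m$, matrices $\Theta_0,\Theta_1,\dots$ and numbers $1>\beta_1\ge\dots\ge\beta_n>0$ with the following properties.

(a) The map $v\mapsto\Theta*v$ is a bijection from sequences in $\mathbb R^m$ to trajectories of (1). Its inverse is $v(k)=\Gamma y(k)$.

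(b) We have $\sum_{j\ge0}|\Theta_j|\le\kappa$, and $|\Theta_j|\le6d^2\sum_l\beta_l(1-\beta_l)^{j-1}$ for $j\ge1$.

(c) Every trajectory of at most polynomial growth, from any initial state, satisfies
$$|\Gamma y(k)|\le\sqrt d\sum_{j\ge0}|\Theta_j|\,\|y(k+j)\|.$$

(d) There are closed discs $\mathcal D_1,\dots,\mathcal D_n\subset\mathbb C$ and unimodular numbers $\zeta_1,\dots,\zeta_n$, the nonreal ones in conjugate pairs, such that $|z|\le1-\beta_l$ and $|z-\zeta_l|\le5d^2\beta_l$ on $\mathcal D_l$. Every bounded sequence $(q_j)$ in $\mathbb R^m$ satisfies
$$\Bigl|\sum_{j\ge1}\Theta_jq_j\Bigr|\le6d^2\sum_{l=1}^n\beta_l\max_{z\in\mathcal D_l}\Bigl|\sum_{j\ge1}z^{j-1}q_j\Bigr|.$$ ◁

Both filters begin by clipping the request. Let $v_c(k)$ be the projection of $\Gamma y_L(k)$ onto the ball of radius $M$. Put $y_c=(x_c,u_c)=\Theta*v_c$ and $\chi_c(k)=\chi(y_c(k))$. This operation is causal.

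**Lemma V.2.** Under (3), $\mathbb E\|y_c(k)-y_L(k)\|\le Q\epsilon$ and $\mathbb E\chi_c(k)\le2Q\epsilon$ for all $k$. ◁

*Proof.* Since $\mathbb E\|y_L(k)\|\le2$, the series $\sum_k(k+1)^{-2}\|y_L(k)\|$ converges almost surely. Lemma V.1(c) therefore applies and gives
$$|\Gamma y_L(k)|\le M+\sqrt d\sum_j|\Theta_j|\,\chi(y_L(k+j)).$$
Hence $\mathbb E|\Gamma y_L(k)-v_c(k)|\le M\epsilon$. Convolution with $\Theta$ proves the first claim. The second follows because $\chi$ is 1-Lipschitz. ∎

### B. Causal filter

Let $\mathcal V$ be the set of states from which some trajectory remains in $\mathcal Y$ forever. It is compact, convex and symmetric, and it contains a neighborhood of the origin by stabilizability. The *backup law* assigns to $x\in\mathcal V$ the input of least Euclidean norm with $(x,u)\in\mathcal Y$ and $Ax+Bu\in\mathcal V$.

Fix $\eta\in(0,1]$ and put $\tilde y=(\tilde x,\tilde u)=y_c/(1+\eta)$. The times at which this trajectory cannot be certified are
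$$O_0=\{k\ge0:\ \tilde y(k)\notin\mathcal Y\ \text{ or }\ \tilde x(k+1)\notin\mathcal V\}.$$
Whether $k\in O_0$ is known at time $k$. We first show that such times are rare.

**Lemma V.3.** Under (3), $\Pr(k\in O_0)\le12\,Q\epsilon\,\eta^{-1}(9/\eta)^n$ for all $k$. ◁

*Proof.* Let $\mathcal V_H$ be the set of initial states admitting $y(0),\dots,y(H)\in\mathcal Y$. These compact sets decrease to $\mathcal V$, so $\mathcal V_H\subseteq(1+\eta/4)\mathcal V$ for some $H$.

Let $\|\cdot\|_H$ be the norm with unit ball $\mathcal V_H$. By the usual volume argument, its dual unit sphere has an $\eta/4$-net $\Xi$ with $\#\Xi\le(1+8/\eta)^n\le(9/\eta)^n$. If $x\notin(1+\eta)\mathcal V$, then
$$\max_{\xi\in\Xi}\xi^\top x\ge(1-\eta/4)\|x\|_H>\frac{(1-\eta/4)(1+\eta)}{1+\eta/4}\ge1+\frac\eta5.$$

Fix $\xi\in\Xi$. Equip the space of trajectory segments $(y(0),\dots,y(H))$, from arbitrary initial states, with the norm $\max_j\|y(j)\|$. On this space the functional $\xi^\top x(0)$ has norm at most one. By the Hahn–Banach theorem it equals $\sum_jb_j^\top y(j)$ for some $b_j$ whose dual norms satisfy $\sum_j\|b_j\|_*\le1$. Consequently,
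$$\xi^\top x_c(k+1)\le1+\sum_{j=0}^H\|b_j\|_*\,\chi_c(k+1+j).$$
By Lemma V.2 and Markov's inequality, the left side exceeds $1+\eta/5$ with probability at most $10Q\epsilon/\eta$. Similarly, $\Pr(\tilde y(k)\notin\mathcal Y)\le2Q\epsilon/\eta$. A union bound completes the proof. ∎

Leaving the requested trajectory is easy, since the backup law is available. The difficulty is to return to it safely. We let the planned state jump back, and we schedule the jumps so that their transients are small on average.

Put $t=\eta/(4Q)$. Let $N_l$ be the least power of two with $N_l\ge1/(t\beta_l)$, so that $N_l$ divides $N_{l+1}$. Steps 1–3 are carried out for every shift $\sigma\in\{0,\dots,N_n-1\}$, and $\langle\cdot\rangle$ denotes the average over $\sigma$.

*Step 1:* The *epochs of level $l$* are the intervals $[\sigma+iN_l,\sigma+(i+1)N_l)$, $i\in\mathbb Z$. For $l=1,\dots,n$, obtain $O_l$ from $O_{l-1}$ by adding every time $k$ whose level-$l$ epoch contains more than $t/\beta_l$ elements of $O_{l-1}$ up to and including time $k$.

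*Step 2:* Put $\bar y(k)=\tilde y(k)$ for $k\notin O_n$. On each maximal interval of $O_n$, starting at time $s$, let $\bar y$ follow the backup law from $\tilde x(s)$.

*Step 3:* Put $\hat y=\Theta*(\Gamma\bar y)$.

*Step 4:* Apply the input component of $y=\langle\hat y\rangle/(1+\eta)$.

In Step 2, either $s=0$ or $s-1\notin O_0$, so $\tilde x(s)\in\mathcal V$. Hence $\bar y(k)\in\mathcal Y$ for all $k$. The plan $\bar y$ may violate the dynamics when it returns to $\tilde y$, but $\hat y$ and $y$ are trajectories of (1). All four steps are causal.

**Theorem V.4.** Let Assumption III.1 hold and let $\epsilon\in(0,1)$. There is a deterministic, causal, $1$-safe filter such that every learner satisfying (3) has, for every $T\ge1$,
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|y(k)-y_L(k)\|\le288\,d^{13/3}\epsilon^{1/(3n+2)}.\tag{10}$$ ◁

*Proof.* Let $C_1=(288Q^2)^{1/3}=72d^{13/3}$ and $\eta=C_1\epsilon^{1/(3n+2)}$. If $\eta>1$, the filter $u=0$ suffices, because $\mathbb E\|y_L(k)\|\le2$. Otherwise we use Steps 1–4.

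We begin with safety, for an arbitrary request. The sequence $\delta=\Gamma(\bar y-\tilde y)$ is supported on $O_n$. It satisfies $|\delta|\le2M$, by clipping and by Lemma V.1(b),(c) applied to backup trajectories.

We have $\hat y-\tilde y=\Theta*\delta$. On a maximal interval of $O_n$ starting at $s$, the difference $\bar y-\tilde y$ is a trajectory with zero state at time $s$, so it equals $\sum_{j=s}^k\Theta_{k-j}\delta(j)$. Subtracting gives
$$\hat y(k)-\bar y(k)=\sum_{j\in O_n,\ j<\tau}\Theta_{k-j}\delta(j),\tag{11}$$
where $\tau$ is the largest integer $\le k$ outside $O_n$.

Fix $l$, and let $s_l$ be the start of the level-$l$ epoch containing $k$. We claim that
$$\#(O_n\cap[s_l,\tau])\le t/\beta_l.$$
This is trivial if $\tau<s_l$. Otherwise, for every $i\ge l$, the interval $[s_l,\tau]$ lies in one level-$i$ epoch. Since $\tau\notin O_i$, the threshold of that epoch has not been exceeded by time $\tau$. Thus $O_i$ and $O_{i-1}$ agree on $[s_l,\tau]$ for all $i\ge l$. The level-$l$ threshold now gives the claim.

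Splitting the following sum at $s_l$, we obtain
$$\sum_{j\in O_n,\ j<\tau}\beta_l(1-\beta_l)^{k-j-1}\le t+(1-\beta_l)^{k-s_l}.$$
As $\sigma$ varies, $k-s_l$ is uniform on $\{0,\dots,N_l-1\}$. The right side therefore has average at most $t+1/(\beta_lN_l)\le2t$. By (11) and Lemma V.1(b),
$$\|\langle\hat y(k)\rangle-\langle\bar y(k)\rangle\|\le2M\cdot6d^2n\cdot2t\le4Qt=\eta.\tag{12}$$
Convexity gives $\langle\bar y(k)\rangle\in\mathcal Y$, and hence $y(k)\in\mathcal Y$.

Next we bound the modification. Suppose that a level-$l$ epoch gains a time before $T$ in Step 1. Then it contains more than $t/\beta_l$ elements of $O_{l-1}\cap[0,T)$, while its length is less than $2/(t\beta_l)$. Each level thus enlarges the count by a factor of at most $2/t^2$, and
$$\#(O_n\cap[0,T))\le(32Q^2/\eta^2)^n\,\#(O_0\cap[0,T)).$$

The distance $\|\bar y(k)-y_c(k)\|$ is at most $\eta$ outside $O_n$ and at most $2+\chi_c(k)$ on $O_n$. Step 4 and (12) contribute at most $\eta$ each. By Lemmas V.2 and V.3, the left side of (10) is at most
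$$3\eta+3Q\epsilon+24\,Q\,(288Q^2)^n\,\epsilon\,\eta^{-3n-1}\le3\eta+C_1^{3n+2}\epsilon\,\eta^{-3n-1}=4\eta,$$
where we used $27Q\le C_1^2$. This proves (10). ∎

### C. Filter with preview

Preview is available, for instance, when an excitation signal is generated in advance. A filter can then dilute a violation by averaging time shifts of the request. If the shifts almost preserve the phases $\zeta_l^k$, the averaging can be switched on and off with small transients. Appendix B makes this precise and proves the following result.

**Theorem V.5.** Let Assumption III.1 hold and let $\epsilon\in(0,1)$. There is a deterministic $1$-safe filter with finite preview such that every learner satisfying (3) has
$$J\le10^5\,d^9\,\epsilon^{4/(n+12)}.$$
The length of the preview depends on the system and on $\epsilon$. ◁

### D. Overall result

Combining the lower bound with the two designs gives our main result.

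**Theorem V.6.** For even $n\ge2$, $p\in(0,1]$ and $\epsilon\in(0,1)$,
$$\frac p{13}\,\epsilon^{4/n}\le D_n^{\rm pre}(\epsilon)\le10^5(2n)^9\,\epsilon^{4/(n+12)},$$
$$\frac p{13}\,\epsilon^{4/n}\le D_n(\epsilon)\le288\,(2n)^{13/3}\,\epsilon^{1/(3n+2)}.$$ ◁

*Proof.* The upper bounds are Theorems V.5 and V.4 with $d\le2n$.

For the lower bound, take $a=1-\epsilon^{4/n}/9$ in Theorem IV.2. The learner has violation probability at most $\epsilon$ and overshoot at most $1/8$, so it is $\epsilon$-safe. Since $\mathcal U$ is the unit box, $\|y-y_L\|\ge|u-u_L|_1/\sqrt2$. Let $\eta\to0$ in (9) and use $9\sqrt2<13$. ∎

To guarantee a modification of at most $J_0<p/13$, it is therefore necessary that $\ln(1/\epsilon)\ge\frac n4\ln\frac p{13J_0}$. It is sufficient that $\ln(1/\epsilon)\ge Cn\ln(n/J_0)$ for an absolute constant $C$.

Finally, the causal filter fits into the probabilistic tube of [1]. Add noise $w(k)$ to the dynamics of both $x$ and $x_L$, and assume that $x$ is measured. Let $e(k+1)=(A+BK)e(k)+w(k)$ with $e(0)=0$. Suppose that $\Pr(e(k)\in\mathcal R_x)\ge p$ and $\Pr(e(k)\in\mathcal R_u)\ge p$ for all $k$.

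**Corollary V.7.** Let Assumption III.1 hold for the Pontryagin differences $\mathcal X\ominus\mathcal R_x$ and $\mathcal U\ominus K\mathcal R_u$, and define $\|\cdot\|$ by these sets. There is a causal filter that satisfies (2) for every learner, and that satisfies (10) whenever the nominal request $y_L-(e,Ke)$ satisfies (3). ◁

*Proof.* Past noise, and hence $e$, can be computed from the measured states. The nominal request is a trajectory of (1). Filter it by Theorem V.4 and add $(e,Ke)$ to the result. The tightening gives (2), and the added term cancels in $y-y_L$. ∎

## VI. Example: Permanent Intervention of PMPSC

PMPSC applies the feasible input closest to the current proposal. This rule admits no bound that vanishes with $\epsilon$.

Consider $x(k+1)=2x(k)+u(k)$ without noise, with $\mathcal X=\mathcal U=[-1,1]$. Use the tubes $\{0\}$, any horizon, and the largest possible terminal set $[-1,1]$, which is invariant under $u=-x$.

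Draw $\tau$ uniformly from $\{0,\dots,\lceil1/\epsilon\rceil-1\}$. Let $u_L(\tau)=1$ and $u_L(\tau+1)=-2$, and let $u_L$ vanish at all other times. The request violates the constraints only at time $\tau+1$, with overshoot one, and it is zero afterwards. The learner is thus $\epsilon$-safe.

PMPSC certifies $u_L(\tau)$ and reaches $x=1$. The only feasible input there is $-1$, so the system stays at $(x,u)=(1,-1)$ forever. Hence $J=1$ for every $\epsilon$. On the same system, Theorem V.4 gives $J=O(\epsilon^{1/5})$.

## VII. Conclusion

For known, stabilizable linear systems with symmetric convex constraints, PMPSC can be replaced by a filter whose modification of $\epsilon$-safe learners vanishes with $\epsilon$, uniformly over systems of given dimensions. The best possible rate is $\epsilon^{\Theta(1/n)}$, and neither randomization nor preview avoids this dependence on $n$.

With preview, the optimal exponent is $(4+o(1))/n$. For causal filters we have located it only between $1/(3n+2)$ and $4/n$, for even $n$. Our filters establish what is achievable, and we make no claim that they are computationally efficient.

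## Appendix

### A. Proof of Lemma V.1

Consider the linear quadratic regulator with the positive definite stage cost $|y|^2$. By stabilizability, the Riccati equation provides $P\succeq0$, $R\succ0$ and a gain $F$ such that $A_F=A+BF$ is Schur stable and, with $x^+=Ax+Bu$,
$$|y|^2+(x^+)^\top Px^+-x^\top Px=|\Gamma y|^2,\qquad\Gamma y:=R^{1/2}(u-Fx).\tag{13}$$
Let $\Theta$ be the impulse response from $v=\Gamma y$ to $y$. This gives (a).

Summing (13) shows that $\Theta$ is an isometry on $\ell_2$. Therefore $|\Theta_0|\le1$, and the rational function $G(z)=\sum_j\Theta_jz^{-j}$ satisfies $|G|\le1$ on the unit circle.

For (c), polarize (13) and apply it to $y(k+j)$ and the exponentially decaying trajectory $\Theta_jq$, for $q\in\mathbb R^m$. On summing over $j\ge0$, the boundary terms vanish. Thus $q^\top\Gamma y(k)$ is the sum of the inner products of $y(k+j)$ with $\Theta_jq$. The Cauchy–Schwarz inequality gives (c).

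For (d), let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_F$, ordered by increasing modulus. Put $\zeta_l=\lambda_l/|\lambda_l|$, or $\zeta_l=1$ if $\lambda_l=0$. Define
$$\beta_l=\frac{1-|\lambda_l|}{2(n+1)},\qquad\varrho=\frac n{n+1},\qquad\mathcal D_l=\Bigl\{z:\Bigl|\frac{z-\lambda_l}{1-\bar\lambda_lz}\Bigr|\le\varrho\Bigr\}.$$
The set $\mathcal D_l$ is a disc containing $\lambda_l$. Its radius and the largest modulus of its points are, respectively,
$$\frac{\varrho(1-|\lambda_l|^2)}{1-\varrho^2|\lambda_l|^2}\le2(n+1)^2\beta_l,\qquad\frac{|\lambda_l|+\varrho}{1+\varrho|\lambda_l|}\le1-\beta_l.$$
On $\mathcal D_l$ we thus have $|z-\zeta_l|\le\bigl(4(n+1)^2+2(n+1)\bigr)\beta_l\le5d^2\beta_l$.

The function $G(z)\prod_l\frac{z-\lambda_l}{1-\bar\lambda_lz}$ is analytic on the closed unit disc. By the maximum principle, its norm there is at most one. Hence $|G|\le\varrho^{-n}<3$ on the boundary $\mathcal C$ of $\bigcup_l\mathcal D_l$.

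This boundary encloses all poles of $G$, so Cauchy's theorem gives
$$\sum_{j\ge1}\Theta_jq_j=\frac1{2\pi\mathrm i}\oint_{\mathcal C}G(z)\sum_{j\ge1}z^{j-1}q_j\,dz.$$
The part of $\mathcal C$ on $\partial\mathcal D_l$ has length at most $4\pi d^2\beta_l$, which proves (d).

Taking a single nonzero $q_j$ gives the pointwise bound in (b). Summing it gives $\sum_j|\Theta_j|\le1+6nd^2\le\kappa$. ∎

### B. Proof of Theorem V.5

Let $C_2=720d^2Q$ and $\eta=C_2\epsilon^{4/(n+12)}$. We show $J\le4\eta$, which suffices because $4C_2\le10^5d^9$. If $\eta>1$, the filter $u=0$ achieves this, so assume $\eta\le1$. Put
$$t=\frac\eta{20d^2Q},\qquad b=\bigl\lceil\sqrt{20/t}\,\bigr\rceil\le\frac6{\sqrt t},\qquad W=2b^{n/2}\le2(C_2/\eta)^{n/4}.$$
Extend $y_c$, $v_c$ and $\chi_c$ by zero to negative times. Fix an integer $I$ with $2^I\ge1/\beta_n$.

*a) Averaging kernels.* Divide the unit circle into $b$ equal arcs, and select one $\zeta_l$ from each nonreal conjugate pair. For $0\le i\le I$, classify the integers $h\in[0,2^i)$ by their parity and by the arcs containing the selected powers $\zeta_l^h$. There are at most $W$ classes.

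Let $\nu_i$ be the law of the difference of two independent uniform elements of a largest class. Then $\nu_0$ is the unit mass at zero. Each $\nu_i$ is symmetric, is supported on $|h|<2^i$, and satisfies
$$\max_h\nu_i(h)\le W2^{-i},\qquad\hat\nu_i(\zeta_l):=\sum_h\nu_i(h)\zeta_l^{-h}\in[1-t,1]\quad\text{for all }l.\tag{14}$$
The last bound uses $1-\cos(2\pi/b)\le2\pi^2/b^2\le t$.

*b) The filter.* Let $E_i=\{k:(\nu_i*\chi_c)(k)>\eta\}$, and add all negative times to $E_I$. Define
$$\ell(k)=\max_{0\le i\le I}\bigl(2^{i+1}-t\operatorname{dist}(k,E_i)\bigr)_+,\qquad\theta_i(k)=\min\{1,(2^{-i}\ell(k)-1)_+\}.$$
Then $\theta_0\ge\dots\ge\theta_I$, and $\theta_i=1$ on $E_i$. The function $\ell$ is $t$-Lipschitz, and $2^i\theta_i$ is the length of the real interval $[0,\ell]\cap[2^i,2^{i+1}]$. Hence
$$\sum_i2^i|\theta_i(k)-\theta_i(k-1)|\le t.\tag{15}$$

With $\nu_{I+1}=0$ and $\theta_{-1}=1$, put
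$$\mu_k=\nu_0+\sum_{i=0}^I\theta_i(k)(\nu_{i+1}-\nu_i)=\sum_{i=0}^I\bigl(\theta_{i-1}(k)-\theta_i(k)\bigr)\nu_i.$$
The weights in the last sum are nonnegative and add up to at most one. The weight of $\nu_i$ vanishes on $E_i$. Therefore $\bar y(k)=(\mu_k*y_c)(k)$ satisfies $\|\bar y(k)\|\le1+\eta$.

Let $\hat v(k)=(\mu_k*v_c)(k)$ and $\hat y=\Theta*\hat v$. Since $\mu_k=0$ for $k<0$, the sequence $\hat y$ is a trajectory of (1). The filter applies the input component of $y=\hat y/(1+2\eta)$. This requires a preview of at most $2^{I+1}/t+2^I$.

*c) Safety.* It suffices to show $\|\hat y(k)-\bar y(k)\|\le\eta$. We have
$$\hat y(k)-\bar y(k)=\sum_{j\ge1}\Theta_jq_j,\qquad q_j=\bigl((\mu_{k-j}-\mu_k)*v_c\bigr)(k-j).$$
Fix $l$ and $z\in\mathcal D_l$, and drop the index $l$. Let $\xi(s)=\sum_{j\ge1}z^{j-1}v_c(s-j)$. Then $|\xi|\le M/\beta$ and $\xi(s+1)=z\xi(s)+v_c(s)$.

By Lemma V.1(d), $|\xi(s+1)-\zeta\xi(s)|\le6d^2M$. It follows that $|\xi(s-h)-\zeta^{-h}\xi(s)|\le6d^2M|h|$ for all $h$, and so
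$$|(\nu_i*\xi)(s)-\hat\nu_i(\zeta)\xi(s)|\le6d^2M\,2^i\qquad(0\le i\le I).\tag{16}$$

Telescoping $\mu_{k-j}-\mu_k$ gives
$$\sum_{j\ge1}z^{j-1}q_j=-\sum_{s\le k}z^{k-s}\bigl((\mu_s-\mu_{s-1})*\xi\bigr)(s).\tag{17}$$
Put $\alpha(s)=\sum_{i<I}\theta_i(s)\bigl(\hat\nu_{i+1}(\zeta)-\hat\nu_i(\zeta)\bigr)$. The number $1+\alpha(s)$ is a convex combination of $\hat\nu_0(\zeta),\dots,\hat\nu_I(\zeta)$, so $|\alpha(s)|\le t$ by (14). By (15) and (16),
$$\bigl|\bigl((\mu_s-\mu_{s-1})*\xi\bigr)(s)-\bigl(\alpha(s)-\alpha(s-1)\bigr)\xi(s)\bigr|\le18d^2Mt+Mt.$$
The final summand accounts for the term $i=I$, which is at most $t2^{-I}M/\beta\le Mt$.

Summation by parts gives
$$\sum_{s\le k}z^{k-s}\bigl(\alpha(s)-\alpha(s-1)\bigr)\xi(s)=\alpha(k)\xi(k)-\sum_{s<k}z^{k-s-1}\alpha(s)v_c(s),$$
which has norm at most $2Mt/\beta$. Hence (17) has norm at most $(18d^2+3)Mt/\beta\le20d^2Mt/\beta$. Lemma V.1(d) now yields
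$$\|\hat y(k)-\bar y(k)\|\le6d^2n\cdot20d^2Mt\le\eta.$$

*d) Modification.* If $\ell(k)\le1$, then $\bar y(k)=y_c(k)$. Therefore
$$\|y(k)-y_c(k)\|\le3\eta+\chi_c(k)+3\cdot\mathbf 1\{\ell(k)>1\}.$$

Suppose that $\ell(k)>1$ and $k\ge2^{I+1}/t$. Then there are $i$ and $s\ge0$ such that $(\nu_i*\chi_c)(s)>\eta$ and $k$ lies in $\mathcal J=\{j:|j-s|<2^{i+1}/t\}$. Since $\#\mathcal J\le5\cdot2^i/t$, the bound (14) gives
$$\sum_{j\in\mathcal J}\chi_c(j)\ge\frac{\eta2^i}W\ge\frac{\eta t}{5W}\,\#\mathcal J.$$

Cover all such $k<T$ by a minimal family of these intervals. No point belongs to more than two of them, and they extend at most $2^{I+2}/t$ beyond $T$. By Lemma V.2,
$$\operatorname{av}\Pr(\ell>1)\le\frac{20QW\epsilon}{\eta t}.$$
Using Lemma V.2 again, together with $1/t\le C_2/\eta$ and $123Q\le C_2$, we conclude that
$$J\le3\eta+3Q\epsilon+\frac{60QW\epsilon}{\eta t}\le3\eta+(C_2/\eta)^{n/4+2}\epsilon=3\eta+\epsilon^{4/(n+12)}\le4\eta.\qquad∎$$
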